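# On the Approximability of Target Selection in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the joint choice of a control policy and of $k$ target states, out of $m$ candidates, in a Markov decision process (MDP). We treat two objectives: the probability of reaching the targets in an acyclic MDP, and the average cost per cycle in a communicating MDP with unit costs and polynomial diameter. For both, assuming the randomized Satisfiability Hypothesis, we determine the best exponent of $m$ in a polynomial-time approximation ratio, for every budget $k=m^\kappa$ with rational $0<\kappa<1$. The exponent is a piecewise linear function of $\kappa$ with infinitely many peaks, the highest of which is $1/3$. The algorithms are unconditional and attain this exponent up to a factor logarithmic in the size of the MDP. When all $n$ states are candidates, the same exponent is optimal at $k=n^{1/2},n^{1/3},\ldots$, and the worst case over all budgets lies between $1/4$ and $1/3$.

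## I. Introduction

A Markov decision process is a random walk whose transitions are influenced by a controller. In motion planning and surveillance, the controller must bring the walk to a set of target states, either once or repeatedly [2]. Often the targets are design variables too, as when a few depots are to be placed among many possible sites.

Clark, Alomair, Bushnell, and Poovendran [1] studied how to select such targets. For a walk with a fixed distribution, they showed that the standard travel times are submodular or supermodular in the target set. For MDPs, they proposed a convex relaxation for the reachability probability and a greedy algorithm for the average cost per cycle (ACPC). Their guarantee for the latter depends on a ratio of polytope volumes. It therefore leaves open how well either problem can be approximated in the worst case.

Subadditivity gives a baseline. With $m$ candidates and budget $k$, the best singleton has ratio $k$, and the best block of a partition into $k$-sets has ratio $\lceil m/k\rceil$. Together they give $O(\sqrt m)$. The correct exponent is smaller. For $0<\kappa<1$, define

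$$
\gamma(\kappa)=\min\left\{\frac{j\kappa}{j+1},\ \frac{1-\kappa}{j}\right\}
\quad\text{when}\quad \frac1{j+1}\le\kappa\le\frac1j,\quad j=1,2,\ldots \tag{1}
$$

This function is linear between alternating peaks and valleys. The first few are:

| $\kappa$ | $2/3$ | $1/2$ | $3/7$ | $1/3$ | $4/13$ | $1/4$ |
|---|---|---|---|---|---|---|
| $\gamma(\kappa)$ | $1/3$ | $1/4$ | $2/7$ | $2/9$ | $3/13$ | $3/16$ |

The results below apply to reachability in acyclic MDPs, which include problems with a polynomial horizon, and to unit-cost ACPC in communicating MDPs of polynomial diameter.

- For fixed $\kappa$ and $k=\lfloor m^\kappa\rfloor$, we give a deterministic polynomial-time algorithm with ratio $O(m^{\gamma(\kappa)}\log L)$, where $L$ is the size of the MDP. A single algorithm has ratio $O(m^{1/3}\log L)$ for all budgets.
- Under the randomized Satisfiability Hypothesis (rSH), we rule out ratio $m^{\gamma(\kappa)-\epsilon}$ for every rational $\kappa\in(0,1)$ and every $\epsilon>0$, even when $L$ is polynomial in $m$.
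- Under rSH, when all $n$ states are candidates, we show that $\gamma(1/q)$ remains optimal for each integer $q\ge2$. We also show that the number of targets needed to meet an ACPC bound cannot be approximated within $n^{1-\epsilon}$, even if the bound may be exceeded by a small power of $n$.

Section II discusses earlier work, and Section III fixes notation. Section IV gives the algorithms, Section V proves the lower bounds, and Section VI concludes.

## II. Related Work

The closest work is [1], whose Sections IV-A to IV-C pose the problems studied here. Its first two formulations allow any state as a target. Its third selects among accepting end components. In the reachability instances of our main lower bound, these components are exactly the $m$ candidates.

Other work treats reward placement for uncontrolled chains [3], sensor and actuator selection in factored MDPs [4], and policy optimization for a given submodular reward [5]. We know of no earlier worst-case ratio for our two problems that improves on the square-root exponent.

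Reaching a set of terminal states with probability one amounts to satisfying a monotone circuit. The minimum weight of a satisfying assignment is hard to approximate [6], but such a bound does not by itself give a large gap in probability. Our reduction borrows two ideas from that area. One is Umans's use of dispersers, under which a sparse set encodes only a short list of witnesses [7]. The other is Marx's use of hashing to separate a short list [8], recently sharpened in [9]. Our consistency test uses products of low-degree polynomials, as in the protocol of Aaronson and Wigderson [10].

Our algorithm repeatedly either finds a good solution or shrinks a set of candidates. This pattern comes from the log-density method for densest $k$-subgraph [11], whose exponent $\kappa(1-\kappa)$ agrees with (1) at the valleys. The shrinking step itself, Lemma 2, is specific to MDPs.

## III. Background and Preliminaries

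### A. Markov Decision Processes and Target Sets

An MDP $\mathcal M=(V,\{A_v\},P)$ is given explicitly, with rational probabilities and an initial distribution $\pi$. It has $n$ states, and its *size* $L$ is $n$ plus the number of nonzero transition probabilities. A state without actions is a *terminal*, where the walk ends. The MDP is *acyclic* if no state can be visited twice. Its *depth* is then the largest number of states on a path.

We are given a set $W\subseteq V$ of $m$ candidates and must choose $S\subseteq W$ with $|S|\le k$. We write $[h]=\{1,\ldots,h\}$.

The *reachability problem* is to maximize

$$f(S)=\max_\mu \Pr(\text{the walk visits }S\text{ under policy }\mu).$$

The function $f$ is monotone, subadditive, and computable by linear programming. Unsafe states are modeled as terminals outside $W$. A polynomial horizon is handled by adding time to the state and giving every copy of a candidate an action that leads to one terminal representing that candidate.

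For $x:V\to\mathbb R$, put

$$(\mathcal Bx)(v)=\max_{a\in A_v}\sum_u P(v,a,u)x(u),$$

with value $0$ at terminals. The vector of optimal probabilities of reaching $S$ is the least nonnegative solution of $x\ge\max\{\mathbf 1_S,\mathcal Bx\}$, and it satisfies this relation with equality [12, Ch. 10]. In an acyclic MDP, backward induction shows that it also dominates every solution of $x\le\max\{\mathbf 1_S,\mathcal Bx\}$.

The *diameter* $\tau$ is the maximum, over states $u\ne v$, of the least expected time to go from $u$ to $v$. The MDP is *communicating* if $\tau<\infty$. In that case, let $\nu(S)$ be the optimal long-run frequency of visits to $S$. With unit costs, the optimal ACPC is the time per visit, $J(S)=1/\nu(S)$. The *ACPC problem* is to minimize $J(S)$.

### B. The Satisfiability Hypothesis

The Satisfiability Hypothesis is due to Stearns and Hunt [13]. It is unaffected by the recent refutations of the Exponential Time Hypothesis; see [14], which also gives equivalent formulations. We use its randomized version.

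**Definition 1 (rSH).** For every $\delta>0$, no bounded-error randomized algorithm decides 3-SAT in time $2^{O(N^{1-\delta})}$, where $N$ is the number of variables plus clauses.

### C. Random Tables

The next lemma is a form of the standard fact that a random function is a good sampler [15].

**Lemma 1.** Let $A$ be a finite set, let $\Gamma:A\times[D]\to[Q]$ be uniformly random, and put $C=2\log_2(2|A|(D+1))$. With probability at least $1-1/|A|$, the following holds for every $g:[D]\times[Q]\to\mathbb R_{\ge0}$. All but at most $DQ$ elements $a\in A$ satisfy

$$\sum_{s}g(s,\Gamma(a,s))\le\frac2Q\sum_{s,v}g(s,v)+C\max g. \tag{2}$$

*Proof.* Scale so that $\max g=1$, and round $g$ down to multiples of $1/D$. This lowers the left side by at most $1$ and leaves at most $(D+1)^{DQ}$ functions.

Fix a rounded function. Let $X_a$ be the left side of (2) and $\bar X$ its mean. Since $2^x\le1+x$ on $[0,1]$, we have $\mathbf E\,2^{X_a}\le e^{\bar X}\le 4^{\bar X}$. Hence $\Pr(X_a>2\bar X+C-1)\le2^{1-C}$. The $X_a$ are independent, so the probability that some rounded function has $DQ$ such elements is at most

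$$\big((D+1)|A|2^{1-C}\big)^{DQ}\le1/|A|.\qquad\blacksquare$$

We call the elements that violate (2) *exceptional for $g$*.

## IV. Approximation Algorithms

### A. Reachability in Acyclic MDPs

Replace $\pi$ and each transition distribution by a binary tree of new states outside $W$. This preserves $f$ and acyclicity. We may thus assume that there is one initial state $s$, that each action has at most two successors, and that $n=O(L)$. Put $\ell=\lceil\ln n\rceil+1$.

The main lemma says that any set which is much better than a few easily found sets has a large intersection with one of a few small sets.

**Lemma 2.** Let $k>\ell$ and $\emptyset\ne U\subseteq W$. In polynomial time one can compute a set $S_U\subseteq U$ with $|S_U|\le k$, and a family $\mathcal D(U)$ of at most $2n$ subsets of $U$, each of size at most $\max\{1,\ell|U|/k\}$, such that every $S\subseteq U$ satisfies

$$f(S)\le4\beta\max_{D\in\mathcal D(U)}|S\cap D|,
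\qquad \beta=\max\Big\{f(S_U),\ \max_{t\in U}f(\{t\})\Big\}. \tag{3}$$

*Proof.* Let $r=\lfloor\ell|U|/k\rfloor$, so that $r<|U|$. By backward induction, compute nonnegative vectors $\Phi$ and $x_t,y_t$, for $t\in U$, from

$$
\begin{aligned}
y_t&=\max\{\mathbf 1_{\{t\}},\mathcal Bx_t\},\\
\Phi(v)&=\text{the $(r+1)$-st largest of the numbers }y_t(v),\ t\in U,\\
x_t&=\max\{y_t,\Phi\}.
\end{aligned} \tag{4}
$$

The set $D(v)=\{t:x_t(v)>\Phi(v)\}$ has at most $r$ elements. Let $\mathcal D(U)$ consist of the sets $D(v)$ and the singletons of $U$.

Each set $E(v)=\{t:y_t(v)\ge\Phi(v)\}$ contains more than an $\ell/k$ fraction of $U$. Choose $S_U$ greedily, each time taking an element that lies in the most sets $E(v)$ not yet met. After $k$ steps, at most $n(1-\ell/k)^k<1$ sets remain. Thus $S_U$ meets every $E(v)$.

We first bound the values at $s$. Fix $t\in U$, and let $S'=S_U\cup\{t\}$ and $z=\max_{t'\in S'}x_{t'}$. Because $S'$ meets every $E(v)$,

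$$z=\max_{t'\in S'}y_{t'}\le\max\{\mathbf 1_{S'},\mathcal Bz\}.$$

It follows that

$$\Phi(s)\le x_t(s)\le z(s)\le f(S')\le2\beta. \tag{5}$$

Next, $x_t\ge\mathcal Bx_t$ by (4). Since $y_t\ge\mathcal Bx_t\ge\mathcal B\Phi$ for every $t$, we also have $\Phi\ge\mathcal B\Phi$.

Now let $S\subseteq U$ be nonempty, and put $d=\max_{D\in\mathcal D(U)}|S\cap D|\ge1$. For $I\subseteq S$, define

$$Z_I=2d\,\Phi+\sum_{t\in I}(x_t-\Phi)=(2d-|I|)\Phi+\sum_{t\in I}x_t.$$

The first expression shows that $0\le Z_I\le Z_S$ and $Z_S\ge\mathbf 1_S$. The second shows that $Z_I\ge\mathcal BZ_I$ whenever $|I|\le2d$.

Consider an action $a$ at $v$ with successors $u_1,u_2$, and take $I=S\cap(D(u_1)\cup D(u_2))$. Then $|I|\le2d$, and $Z_I=Z_S$ at both successors. Therefore

$$\sum_uP(v,a,u)Z_S(u)=\sum_uP(v,a,u)Z_I(u)\le Z_I(v)\le Z_S(v).$$

So $Z_S\ge\max\{\mathbf 1_S,\mathcal BZ_S\}$, which gives $f(S)\le Z_S(s)=Z_{S\cap D(s)}(s)$. The last quantity is a sum of $2d$ terms, each at most $2\beta$ by (5). $\blacksquare$

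The algorithm applies the lemma recursively, to a fixed depth $j$.

> **Algorithm 1.** Selection of at most $k$ targets, with depth $j$.
>
> 1. Let $\mathcal S$ be the family of singletons of $W$, and let $\mathcal U_0=\{W\}$. If $k\le\ell$, go to step 4.
> 2. For $i=1,\ldots,j$ and each $U\in\mathcal U_{i-1}$, add $S_U$ to $\mathcal S$ and put the nonempty members of $\mathcal D(U)$ in $\mathcal U_i$.
> 3. Partition each $U\in\mathcal U_j$ into $\lceil|U|/k\rceil$ sets of size at most $k$, and add them to $\mathcal S$.
> 4. Return a member of $\mathcal S$ that maximizes $f$.

**Theorem 1.** For each fixed $j\ge0$, Algorithm 1 runs in polynomial time on acyclic MDPs and has approximation ratio at most

$$8\ell\,\max\{k^j,\ m/k\}^{1/(j+1)},\qquad \ell=O(\log L).$$

*Proof.* The time bound follows from $|\mathcal U_i|\le(2n)^i$. If $k\le\ell$, the best singleton suffices. Assume that $k>\ell$ and that the optimum $\mathrm{OPT}$ is positive. Write the returned value as $\mathrm{OPT}/\rho$.

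Fix an optimal set and policy, and let $p_t$ be the probability that $t$ is the first target visited. Let $S^\circ$ consist of the targets with $p_t\ge\mathrm{OPT}/(2k)$. The same policy shows that

$$f(S^\circ)\ge\frac{\mathrm{OPT}}2,\qquad f(S)\ge\frac{|S|\,\mathrm{OPT}}{2k}\quad\text{for all }S\subseteq S^\circ. \tag{6}$$

Put $U_0=W$, and let $U_{i+1}\in\mathcal D(U_i)$ have the largest intersection with $S^\circ$. This intersection is nonempty because singletons are included. Let $\phi_i=f(S^\circ\cap U_i)/\mathrm{OPT}$. By (6) and (3),

$$\phi_{i+1}\ge\frac{|S^\circ\cap U_{i+1}|}{2k}\ge\frac{\rho}{8k}\,\phi_i,
\qquad\text{so}\qquad \phi_j\ge\frac12\Big(\frac{\rho}{8k}\Big)^j.$$

On the other hand, $|U_j|\le\max\{1,m(\ell/k)^j\}$. Step 3 and subadditivity give

$$\rho\,\phi_j\le\lceil|U_j|/k\rceil\le2\max\{1,\ m\ell^j/k^{j+1}\}.$$

Combining the two bounds yields $\rho^{j+1}\le4(8\ell)^j\max\{k^j,m/k\}$. $\blacksquare$

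If $k=\lfloor m^\kappa\rfloor$ and $1/(j+1)\le\kappa\le1/j$, then depths $j$ and $j-1$ give the two exponents in (1). For an arbitrary budget, use the best singleton when $k\le m^{1/3}$, depth $0$ when $k\ge m^{2/3}$, and depth $1$ otherwise. This gives ratio $O(m^{1/3}\log L)$.

### B. Average Cost Per Cycle

The ACPC problem reduces to the acyclic case by stopping the walk at a random time.

**Theorem 2.** Fix $j\ge0$. In a communicating MDP of diameter $\tau$, the ACPC problem can be approximated within $O(\log(L\tau))\max\{k^j,m/k\}^{1/(j+1)}$ in time polynomial in the input length and $\tau$.

*Proof.* Let $S\ne\emptyset$. Returning repeatedly to one target shows that $\nu(S)\ge1/(\tau+1)$.

In a communicating MDP, the equation $\nu(S)+b=\mathbf 1_S+\mathcal Bb$ has a solution $b:V\to\mathbb R$ [16, Chs. 8–9]. Under any action, the expected increase of $b$ in one step is at most $1$. Following a fastest policy between two states therefore gives $\max b-\min b\le\tau$. Iterating the equation now shows that the optimal expected number of visits to $S$ in $H$ steps differs from $H\nu(S)$ by at most $\tau$.

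Take $H=\lceil2\tau(\tau+1)\rceil$ and add time to the state. At time $i=0,\ldots,H-1$, stop with probability $1/(H-i)$ at a terminal copy of the current state. The stopping time is uniform, so the optimal probability of ending at a copy of $S$ is within $\tau/H\le\nu(S)/2$ of $\nu(S)$. Apply Theorem 1 with the copies of $W$ as candidates. The additional loss is a factor of at most $3$. $\blacksquare$

### C. Reachability in MDPs with Cycles

With cycles and no bound on the horizon, solving (4) becomes a stochastic game.

**Proposition 1.** For arbitrary MDPs, twice the ratio of Theorem 1 can be achieved in polynomial time, given an oracle for the values of stopping turn-based stochastic games.

*Proof.* Use the normal form of Section IV-A, and let $p$ be the least positive transition probability. Each $f(S)$ is zero or at least $p^n$. Under an optimal deterministic stationary policy, the probability of first reaching $S$ after more than $in$ steps is at most $(1-p^n)^i$. Choose $i$, of polynomial bit length, so that this is at most $p^n/4$. Killing the walk with probability $1/(4in)$ at each step then reduces every $f(S)$ by a factor of at most $2$.

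The operator $\mathcal B$ is now a contraction, so both comparison principles of Section III-A hold. Express the order statistic in (4) by a sorting network. The result is the system of max, min, and averaging equations of a stopping turn-based stochastic game, whose unique solution is its value vector [17]. The oracle supplies this solution, and the rest of the proof is unchanged. $\blacksquare$

Recent algorithms for stochastic games appear in [18], [19]. None of our theorems depends on them.

## V. Lower Bounds

This section shows that the exponent in (1) cannot be reduced.

**Theorem 3.** Assume rSH, and fix a rational $\kappa\in(0,1)$ and $\epsilon>0$. No randomized polynomial-time algorithm achieves ratio $m^{\gamma(\kappa)-\epsilon}$ with budget $k=\lfloor m^\kappa\rfloor$, either for reachability in acyclic MDPs or for ACPC in communicating MDPs. This holds even when the size, and in the second case the diameter, are $m^{O(1)}$.

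We first build an MDP whose walk can be concentrated on few states only if a given formula is satisfiable. We then nest copies of it. Throughout, formulas are assumed to be sufficiently large, and implicit constants may depend on the fixed parameters.

### A. An MDP That Spreads the Walk

For a function $w\ge0$ on a finite set, let $\|w\|_q$ be the $q$-th root of the average of $w^q$. When the terminals of an MDP are identified with $[h]\times[h^{q-1}]$, we call the first coordinate the *address*.

**Lemma 3.** Fix an integer $q\ge2$ and $\epsilon>0$. From a 3-CNF formula with $N$ variables and clauses, a randomized algorithm constructs, in time $2^{O(N^{4/5}\log N)}$, an integer $h_0\ge N$ and an acyclic MDP of depth $O(\log h_0)$ with terminal set $\Omega_0=[h_0]\times[h_0^{q-1}]$, such that:

1. Under every policy, the final address is uniform.
2. If the formula is satisfiable, some policy always ends in a fixed set of $h_0$ terminals.
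3. If it is unsatisfiable, then with probability $1-o(1)$ over the construction, every policy and every $w:\Omega_0\to\mathbb R_{\ge0}$ satisfy $\mathbf E\,w(\text{final state})\le h_0^{\epsilon}\|w\|_q$.

*Proof.* For each clause, require its three literals and two new $0/1$ variables to sum to $3$. Over any prime field of order at least $7$, this linear system has a $0/1$ solution exactly when the formula is satisfiable. Enlarge $N$ by a constant factor so that it bounds the numbers of unknowns and equations.

Fix an integer $c\ge\max\{2,3/\epsilon\}$ and set

$$r=\lceil N^{1/5}\rceil,\quad b=\lceil N/r\rceil,\quad T=cr,\quad D=N^c,\quad Q=D^{q-1},\quad h_0=D^T.$$

Let $\mathbb F$ be a prime field with $T<|\mathbb F|\le2T$. Split the unknowns into $r$ blocks, so that the system reads

$$\sum_{l=1}^rB_ly_l=y_0,\qquad y_1,\ldots,y_r\in\{0,1\}^b. \tag{7}$$

Draw $\Gamma:\mathbb F^b\times[D]\to[Q]$ as in Lemma 1. Its parameter is $C=O(N^{4/5}\log N)$, so $C+2\le N/2$. Let $\mathbb K$ be the smallest extension field of $\mathbb F$ with

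$$|\mathbb K|\ge h_0\,N\,2^T(2h_0^q)^{2r}. \tag{8}$$

For $\xi\in\mathbb K$ and a vector $u$ over $\mathbb F$ of length at most $N$, define the fingerprint $\langle u\rangle=u_1+u_2\xi+u_3\xi^2+\cdots$. It is $\mathbb F$-linear in $u$. If $u\ne0$, it vanishes for fewer than $N$ values of $\xi$. The *record* of $a\in\mathbb F^b$ is

$$\big(\langle a\rangle,\ \langle a\circ a\rangle,\ \langle B_1a\rangle,\ldots,\langle B_ra\rangle\big),$$

where $\circ$ is the coordinatewise product. A sequence of $T$ records *passes* if it lists the values at $1,\ldots,T$ of polynomials $(\alpha,\alpha',\chi_1,\ldots,\chi_r)$ over $\mathbb K$, all of degree less than $2r$, such that

$$\deg\alpha<r,\qquad\alpha(l)=\alpha'(l)\ \ (l\in[r]),\qquad\sum_{l=1}^r\chi_l(l)=\langle y_0\rangle. \tag{9}$$

This can be checked by interpolation.

*The MDP.* First, $\xi$ is drawn uniformly from $\mathbb K$. At step $i=1,\ldots,T$, the controller chooses an action $a_i\in\mathbb F^b$. The MDP then draws $s_i\in[D]$ uniformly and sets $v_i=\Gamma(a_i,s_i)$. It stores $(s_i,v_i)$ and the record of $a_i$, but not $a_i$ itself.

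If the records pass, the walk ends at $((s_i,v_i))_{i\le T}$. Otherwise, all the $v_i$ are first redrawn uniformly and independently. The address is $(s_1,\ldots,s_T)$, which proves property 1.

Since $\log|\mathbb K|=O(T^2\log N)$, a state needs $O(T^4\log N)$ bits. An action needs $O(b\log N)$ bits. Both are $O(N^{4/5}\log N)$, which gives the time bound.

*Satisfiable formulas.* Given a solution of (7), let $z$ be the vector polynomial of degree less than $r$ with $z(l)=y_l$ for $l\in[r]$. Play $a_i=z(i)$. For every $\xi$ the records pass, with polynomials $\langle z\rangle$, $\langle z\circ z\rangle$, and $\langle B_lz\rangle$. The terminal is then determined by its address, which proves property 2.

*Unsatisfiable formulas.* Fix $I\subseteq[T]$ with $|I|=2r$, and fix actions $(a_i)_{i\in I}$. We claim that their records can be completed to a passing sequence for fewer than $N$ values of $\xi$.

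Let $z$ and $z'$ be the vector polynomials over $\mathbb F$, of degree less than $2r$, that interpolate $a_i$ and $a_i\circ a_i$ on $I$. In a passing completion, uniqueness of interpolation gives $\alpha=\langle z\rangle$, $\alpha'=\langle z'\rangle$, and $\chi_l=\langle B_lz\rangle$. By (9), the following vectors then have fingerprint zero:

- the coefficients of $z$ of degree at least $r$;
- the differences $z(l)-z'(l)$ for $l\in[r]$;
- the vector $\sum_lB_lz(l)-y_0$.

These vectors do not depend on $\xi$. Suppose that all of them were zero. Then $z\circ z$ would have degree less than $2r$ and agree with $z'$ on $I$, so $z\circ z=z'$. Hence $z(l)\circ z(l)=z(l)$ for $l\in[r]$, and $z(1),\ldots,z(r)$ would solve (7). So one of the vectors is nonzero, and the claim follows.

Assume that $\Gamma$ satisfies Lemma 1, and fix $w$. For a prefix $u\in([D]\times[Q])^i$, let $\psi(u)=\|w(u,\cdot)\|_q$. For $i<T$, the function $g_u(s,v)=\psi(u,(s,v))$ has $q$-norm $\psi(u)$. Its average is thus at most $\psi(u)$, and its maximum is at most $(DQ)^{1/q}\psi(u)=D\psi(u)$.

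Let $\Lambda$ be the set of actions that are exceptional for some $g_u$. This set does not depend on $\xi$, and $|\Lambda|\le\sum_{i=1}^T(DQ)^i\le2h_0^q$. By (2),

$$
\mathbf E_s\,g_u(s,\Gamma(a,s))\le
\begin{cases}(C+2)\psi(u),&a\notin\Lambda,\\ D\,\psi(u),&a\in\Lambda.\end{cases} \tag{10}
$$

Let $u_i$ be the prefix after step $i$, before any redrawing. Let $e_i$ count the steps up to $i$ whose action lies in $\Lambda$. By (10), under every policy, $\psi(u_i)(C+2)^{-i}D^{-e_i}$ is a nonnegative supermartingale with initial value $\|w\|_q$.

We split $\mathbf E\,w(\text{final state})$ into three parts.

- Passing runs with $e_T<2r$ contribute at most $(C+2)^TD^{2r}\|w\|_q$, by the supermartingale.
- A passing run with $e_T\ge2r$ requires $\xi$ to be one of the values in the claim, for some $I$ and some tuple in $\Lambda^I$. By (8), this has probability at most $1/h_0$. As $\max w\le h_0\|w\|_q$, these runs contribute at most $\|w\|_q$.
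- Failing runs contribute at most the average of $w$, since the address is uniform and the $v_i$ are redrawn. This is at most $\|w\|_q$.

The total is at most $N^TD^{2r}\|w\|_q=h_0^{3/c}\|w\|_q$, which proves property 3. $\blacksquare$

This MDP has far more internal states than terminals. Running it repeatedly removes the imbalance, because the records can be erased between runs.

**Proposition 2.** Fix an integer $q\ge2$ and $\epsilon>0$. In randomized time $2^{O(N^{4/5}\log N)}$, one can construct from the formula an integer $h\ge N$ and an acyclic MDP $\mathcal G$ of size at most $h^{q+\epsilon}$ and depth $O(\log h)$, with terminal set $\Omega=[h]\times[h^{q-1}]$. Properties 1 and 2 of Lemma 3 hold with $h$ in place of $h_0$. If the formula is unsatisfiable, then with probability $1-o(1)$,

$$f(S)\le h^{\epsilon-1}|S|^{1/q}\quad\text{for every set $S$ of states of }\mathcal G. \tag{11}$$

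*Proof.* Apply Lemma 3 with $\epsilon/2$, and let $L_0$ be the size of the resulting MDP. Let $t$ be least such that $h=h_0^t\ge L_0^{2/\epsilon}$.

The state of $\mathcal G$ holds a word in $\Omega=\Omega_0^t$, which is initially uniform. In round $i=1,\ldots,t$, run the MDP of Lemma 3 and overwrite coordinate $i$ by the terminal reached. The final word is the terminal of $\mathcal G$, and its address is the sequence of the $t$ addresses. The size is $O(tL_0h^q)\le h^{q+\epsilon}$. The time and depth bounds and properties 1 and 2 follow from Lemma 3.

Let $X_i$ be the word after $i$ rounds, and let $w\ge0$ be a function on $\Omega$. Condition on the initial word, and let $u$ be its last $t-i$ coordinates. Applying property 3 to rounds $i,i-1,\ldots,1$ bounds the conditional expectation of $w(X_i)$ by $h_0^{i\epsilon/2}\|w(\cdot,u)\|_q$. Averaging over the initial word and using Jensen's inequality gives $\mathbf E\,w(X_i)\le h^{\epsilon/2}\|w\|_q$.

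The states in $S$ hold at most $|S|$ different words. Let $w$ be the indicator of these words, so that $\|w\|_q\le|S|^{1/q}/h$. A visit to $S$ implies $w(X_i)=1$ for some $0\le i\le t$. Since $t+1\le h^{\epsilon/2}$, a union bound gives (11). $\blacksquare$

### B. Matching the Algorithm at Every Budget

The next construction attains the peaks of $\gamma$. Its $j$ levels correspond to the $j$ levels of Algorithm 1.

**Proposition 3.** Fix $j\ge1$ and $\epsilon>0$. Within the time bound of Proposition 2, one can construct $h\ge N$ and an acyclic MDP of size $h^{O(1)}$ and depth $O(\log h)$, with $h^{j^2+j+1}$ terminals, such that:

1. If the formula is satisfiable, some set of at most $h^{j+1}$ terminals has value $1$.
2. Otherwise, with probability $1-o(1)$, every set of at most $h^{j+1}$ terminals has value at most $h^{-j(1-3\epsilon)}$.

*Proof.* Take $\mathcal G$ with $q\ge(j^2+j+1)/\epsilon$. We define MDPs $\mathcal M_0,\ldots,\mathcal M_j$ with terminal sets

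$$W_0=[h],\qquad W_i=[h]\times W_{i-1}\times[h^j],\qquad |W_i|=h^{1+i(j+1)}.$$

The walk in $\mathcal M_0$ ends at a uniform element of $W_0$. For $i\ge1$, draw a table $\Gamma_i:\Omega\times W_{i-1}\to[h^j]$. With probability $1-o(1)$, all these tables satisfy Lemma 1 with a common $C=O(\log h)$.

The MDP $\mathcal M_i$ first runs $\mathcal G$, reaching some $\omega$ with address $\sigma$. Remembering $\omega$, it then runs $\mathcal M_{i-1}$, reaching some $s$. It ends at $(\sigma,s,\Gamma_i(\omega,s))$. The size and depth bounds hold because $j$ is fixed.

If the formula is satisfiable, the controller can confine $\omega$ to $h$ values. By induction, it can confine the final state of $\mathcal M_i$ to $h^{i+1}$ values. This proves part 1.

For any formula, addresses are uniform. By induction, any one terminal of $\mathcal M_i$ is therefore reached with probability at most $h^{-(i+1)}$, under every policy.

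Suppose that the formula is unsatisfiable. Let $F_i$ be the largest value in $\mathcal M_i$ of a set of at most $h^{j+1}$ terminals. For $i\ge1$, let $S$ be such a set, and let $S_\sigma\subseteq W_{i-1}\times[h^j]$ be its slice at $\sigma$. After reaching $\omega$, the walk ends in $S$ exactly when $\mathcal M_{i-1}$ ends in

$$S^\omega=\{s:(s,\Gamma_i(\omega,s))\in S_\sigma\}.$$

At most $h\cdot|W_{i-1}|h^j\le h^{j^2+j+1}$ elements $\omega$ are exceptional for the indicator of some slice. By (11), one of them is reached with probability at most $h^{2\epsilon-1}$. Since $|S^\omega|\le|S|$, the walk then succeeds with probability at most $F_{i-1}$.

Every other $\omega$ has $|S^\omega|\le2|S_\sigma|/h^j+C$, and the walk succeeds from it with probability at most $|S^\omega|h^{-i}$. The address is uniform, so $\mathbf E|S_\sigma|\le h^j$. Hence

$$F_i\le h^{2\epsilon-1}F_{i-1}+(C+2)h^{-i}.$$

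As $F_0\le1$ and $C=O(\log h)$, induction gives $F_i\le h^{-i(1-3\epsilon)}$. $\blacksquare$

A restart rule transfers gaps in reachability to gaps in ACPC.

**Lemma 4.** Let an acyclic MDP have $n$ states and depth $\delta$. By adding actions at its terminals, one obtains a communicating MDP of diameter $O(n^2\delta)$ in which

$$J(S)\ge\frac1{\delta\,(f(S)+1/n)}\quad\text{for all }S,\qquad J(S)\le\delta\quad\text{if }f(S)=1.$$

Here $f$ refers to the original MDP.

*Proof.* Give each terminal two actions. The first restarts from $\pi$. The second moves to a uniform state with probability $1/n$, and otherwise restarts from $\pi$. Repeated use of the second action gives the diameter bound.

Cut the walk after each visit to a former terminal. Every piece has between $1$ and $\delta$ states. Given the past, a piece meets $S$ with probability at most $f(S)+1/n$, so $\nu(S)\le\delta(f(S)+1/n)$. If $f(S)=1$, the controller can make every piece meet $S$, so $\nu(S)\ge1/\delta$. $\blacksquare$

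*Proof of Theorem 3.* Choose $j$ as in (1), write $\gamma=\gamma(\kappa)$, and apply Proposition 3 with a small $\epsilon'>0$. Set

$$m=\lceil h^{j/\gamma}\rceil,\qquad k=\lfloor m^\kappa\rfloor,\qquad R=\lfloor k/h^{j+1}\rfloor.$$

The two terms of (1) give $h^{j+1}\le m^\kappa$ and $h^{j^2}\le m^{1-\kappa}$. Thus $R\ge1$ and $Rh^{j^2+j+1}\le m$.

Take $R$ disjoint copies of the MDP, and start in a uniformly random copy. Add unreachable terminals until there are $m$ terminals, and let these be the candidates. The size is $m^{O(1)}$.

If the formula is satisfiable, the optimum is $1$. Otherwise, consider a set $S$ of at most $k$ candidates, with $k_i$ of them in copy $i$. Subadditivity and $k\le2Rh^{j+1}$ give, with probability $1-o(1)$ and for all such $S$,

$$f(S)\le\frac1R\sum_{i=1}^R\Big\lceil\frac{k_i}{h^{j+1}}\Big\rceil h^{-j(1-3\epsilon')}\le3h^{-j(1-3\epsilon')}=O\big(m^{-\gamma(1-3\epsilon')}\big).$$

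For small enough $\epsilon'$, an algorithm with ratio $m^{\gamma-\epsilon}$ distinguishes the two cases, since its output can be evaluated in polynomial time. This decides 3-SAT in randomized time $2^{O(N^{4/5}\log N)}$, contradicting rSH.

For ACPC, apply Lemma 4. Since $n\ge m$ and $\delta=O(\log m)$, the gap shrinks by only a factor $O(\log^2m)$. $\blacksquare$

### C. Selecting from All States

Bound (11) covers internal states as well as terminals. It therefore applies when there is no restriction on where targets are placed.

**Theorem 4.** Assume rSH, let $W=V$, and fix $0<\epsilon<1$.

1. For each integer $q\ge2$ and budget $k=\lfloor n^{1/q}\rfloor$, no randomized polynomial-time algorithm has ratio $n^{(q-1)/q^2-\epsilon}$, either for acyclic reachability or for ACPC with polynomial diameter.
2. There is $c>0$ for which no randomized polynomial-time algorithm solves the following problem. Given a communicating MDP and a bound $\lambda$ such that some set of at most $n^\epsilon$ states has $J\le\lambda$, find a set of at most $n^{1-\epsilon}$ states with $J\le n^c\lambda$.

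*Proof.* Use $\mathcal G$ from Proposition 2 with a small $\epsilon'$, so that $h^q\le n\le h^{q+\epsilon'}$.

For part 1, we have $h\le k\le h^{1+\epsilon'}$. The optimum is $1$ for a satisfiable formula. For an unsatisfiable formula, (11) bounds it by $h^{-1+1/q+2\epsilon'}$. The gap is $n^{(q-1)/q^2-O(\epsilon')}$, and Lemma 4 transfers it to ACPC.

For part 2, take $q\ge1/\epsilon$ and $\epsilon'=\epsilon/4$. Apply Lemma 4, and put $\lambda=\delta=O(\log h)$. For a satisfiable formula, some set of $h\le n^\epsilon$ states has $J\le\lambda$. For an unsatisfiable formula, (11) gives $f(S)\le h^{-\epsilon/2}$ whenever $|S|\le n^{1-\epsilon}$. Hence $J(S)\ge h^{\epsilon/2}/(2\delta)>n^c\lambda$ for $c=\epsilon/(4q)$.

In both parts, the assumed algorithm would distinguish the two cases and contradict rSH. $\blacksquare$

Since $\gamma(1/q)=(q-1)/q^2$, part 1 matches Theorems 1 and 2. Part 2 shows that, under rSH, no polynomial-time algorithm can replace the volume-dependent factor in [1, Theorem 3] by $n^{1-\epsilon}$.

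## VI. Conclusion

For acyclic reachability, and for unit-cost ACPC with polynomial diameter, the function $\gamma$ in (1) is the optimal approximation exponent in the number of candidates, assuming rSH. Its maximum is $1/3$, attained at $k=m^{2/3}$.

Two questions remain. When every state is a candidate, our bounds match at $k=n^{1/q}$, but they place the worst-case exponent over all budgets only in $[1/4,1/3]$. We also do not know whether the lower bounds follow from $\mathrm P\ne\mathrm{NP}$ alone.
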